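# Size versus Quality of Semidefinite Relaxations of Quadratic Assignment Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for the quadratic assignment problem that come from a relaxation of its polytope can be improved by enlarging the relaxation. We ask how much a given size can buy. Quality is measured by the worst ratio between bound and optimum over all maximization problems with $n$ objects and nonnegative coefficients. For fixed $\delta$, the best ratio attainable by a semidefinite relaxation of size $\exp(n^\delta)$ is shown to be $n^{(1-\delta)/(2-\delta)+o(1)}$, provided that $1/2\le\delta<1$ in Lawler's form of the problem, or $1/3\le\delta<1$ in the Koopmans–Beckmann form. The sum-of-squares hierarchy attains this ratio. The lower bound holds for all $0<\delta<1$, already for symmetric 0/1 Koopmans–Beckmann instances. It survives the addition of all 1-box inequalities of Jünger and Kaibel and, if $\delta\ge1/2$, of all their box inequalities.

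## 1. Introduction

The quadratic assignment problem of Koopmans and Beckmann [15] asks for a permutation $\pi$ of $n$ objects that optimizes $\sum_{i\ne k}F_{ik}D_{\pi(i)\pi(k)}$, possibly plus a linear term. Lawler's form [18] allows any quadratic function of the permutation matrix. Exact algorithms depend on good bounds, and many bounds are obtained by optimizing over a relaxation of the quadratic assignment polytope.

Jünger and Kaibel [14] strengthened the linear relaxation of Adams and Johnson [1] by the first large class of facets, the box inequalities. They saw the main advantage of the polyhedral approach in the fact that its bounds can be tightened again and again. This raises a quantitative question: how good can a relaxation of a given size be, if its constraints and its extra variables may be chosen freely?

For minimization, every fixed approximation ratio is NP-hard to achieve [26], and ratios are usually studied for maximization with nonnegative coefficients. We call the worst ratio of a relaxation in this setting its *gap*. On Koopmans–Beckmann instances, the Adams–Johnson relaxation has gap $O(\sqrt n)$, as Makarychev, Manokaran, and Sviridenko [20] proved. This is tight for that relaxation up to logarithmic factors [21]. Enumerating the locations of $n^\delta$ objects gives a relaxation with gap $O(n^{1-\delta})$. Further guarantees are known for dense instances [2] and for mildly exponential random sampling [6]. In the other direction, Aurora and Tiwary [3] showed that linear relaxations implying any of the known large facet classes have size $2^{\Omega(n)}$. That result does not bound the gap of smaller relaxations.

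We prove that the least gap of a semidefinite relaxation of size $\exp(n^\delta)$ is

$$n^{\gamma(\delta)+o(1)},\qquad \gamma(\delta)=\frac{1-\delta}{2-\delta},$$

for fixed $\delta\in[1/2,1)$ in Lawler's form and for fixed $\delta\in[1/3,1)$ in the Koopmans–Beckmann form. For example, size $\exp(\sqrt n)$ buys the exponent $1/3$ and no smaller one, while the bounds above give only $1/2$. For smaller $\delta$ we prove the lower bound, but not a matching upper bound.

The upper bound uses caterpillars whose leaves lie in large sampled sets. This device comes from the densest subgraph algorithm of Bhaskara et al. [7]. Their log-density method was carried over to label cover in [10], where the predicted threshold is reached for semi-random instances but not in the worst case. We combine caterpillars with conditioning, in the spirit of [5], and with an expansion estimate that holds for all instances.

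The lower bound follows the approach to semidefinite extension complexity begun by Lee, Raghavendra, and Steurer [19]. The idea of factoring a *noisy* version of a positive semidefinite factor is taken from Kothari and Lin [16]; see also [23, 25]. We need it for strongly biased bits and give a separate proof. Our separating functional is a truncated planted density, as in pseudo-calibration [4]. Its norm is estimated after excluding small dense subgraphs, an idea that Ding, Du, and Li [11] used for correlated random graphs.

Section 2 fixes the terminology and states the main theorem. Sections 3 and 4 prove its two halves and can be read independently. Section 5 treats the box inequalities, and Section 6 lists what remains open.

## 2. Relaxations of Quadratic Assignment Polytopes

**The Polytope.** A *cell* is a pair $u=(i,j)\in\{1,\dots,n\}^2$, and a *line* is a row or a column of cells. We regard $x_u$ as the function on permutations that is $1$ if $\pi(i)=j$ and $0$ otherwise. The polytope $\mathcal{QAP}_n$ is the convex hull of the vectors with coordinates $x_u$ and $x_ux_v$, where $u,v$ share no line.

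An *objective* is a linear function of $x$ with nonnegative coefficients plus
$$\langle x,wx\rangle=\sum_{u,v}w_{uv}x_ux_v .$$
Here $w$ is symmetric and nonnegative, and $w_{uv}=0$ if $u,v$ share a line. The objective is of *Koopmans–Beckmann type* if $w_{(i,j),(k,l)}=(F_{ik}D_{jl}+F_{ki}D_{lj})/2$ for nonnegative matrices $F,D$ with zero diagonals.

**Size and Gap.** A *relaxation of size $s$* is a set $\mathcal K\supseteq\mathcal{QAP}_n$ that is an affine image of $\{z\mid A(z)\succeq0\}$, where $A$ is an affine map into the symmetric $s\times s$ matrices. This includes linear programs with $s$ inequalities and any number of equations and extra variables. Sizes add when relaxations are intersected.

The *gap* of $\mathcal K$ is the supremum, over all nonzero objectives, of the supremum over $\mathcal K$ divided by the maximum over $\mathcal{QAP}_n$. Let $\operatorname{gap}(n,s)$ be the infimum of the gaps of all relaxations of size at most $s$. Define $\operatorname{gap}_{\rm KB}(n,s)$ likewise for objectives of Koopmans–Beckmann type.

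**Theorem 1.** *For fixed $\delta$ and $n\to\infty$,*

$$\operatorname{gap}\big(n,\exp(n^\delta)\big)=n^{\gamma(\delta)+o(1)}\qquad\text{if }\tfrac12\le\delta<1,$$

$$\operatorname{gap}_{\rm KB}\big(n,\exp(n^\delta)\big)=n^{\gamma(\delta)+o(1)}\qquad\text{if }\tfrac13\le\delta<1 .$$

*Both quantities are at least $n^{\gamma(\delta)-o(1)}$ for every $0<\delta<1$.*

**The Sum-of-Squares Relaxations.** Let $\mathcal P_k$ be the space of functions on permutations given by polynomials of degree at most $k$ in $x$. A *pseudo-expectation of order $k$* is a linear functional $\tilde{\mathbb E}$ on $\mathcal P_{2k}$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ for all $P\in\mathcal P_k$. The vectors $(\tilde{\mathbb E}x_u,\tilde{\mathbb E}x_ux_v)$ form a relaxation $\mathcal L_n^k$ of size at most $(n^2+1)^k$ [17, 24].

We write $P\preccurlyeq Q$, *at order $k$*, if $Q-P$ is a sum of squares of elements of $\mathcal P_k$. We use the following standard rules.

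1. Sums and products of sums of squares are sums of squares. In a product, the orders add.
2. A nonnegative function that depends only on the cells chosen on $k$ given lines is $\succcurlyeq0$ at order $k$.
3. An affine function that is nonnegative on all permutations is $\succcurlyeq0$ at order $1$. Indeed, by duality for the linear assignment problem it is a nonnegative combination of $1$ and the $x_u=x_u^2$.
4. If an affine function $d$ takes values in an interval on which a polynomial $g$ of degree $k$ is nonnegative, then $g(d)\succcurlyeq0$ at order $O(k)$. This follows from the Markov–Lukács theorem and Rule 3.

By Rule 2, $\tilde{\mathbb E}$ defines a probability distribution for the *outcome* on any $j\le k$ lines, that is, for the cells chosen on them. Conditioning on an outcome of positive probability gives a pseudo-expectation of order $k-j$. Outcomes of probability zero can be ignored, by the Cauchy–Schwarz inequality. The *marginals* $\tilde{\mathbb E}x_u$ form a doubly stochastic matrix.

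## 3. The Upper Bound

**Theorem 2.** *Let $0<\delta<1$ and $\gamma(\delta)<\gamma<1-\delta$. Put $\nu=n$, or $\nu=2\sqrt n$ if only objectives of Koopmans–Beckmann type are considered. There is a constant $c_0=c_0(\gamma,\delta)$ such that, for large $n$, the gap of $\mathcal L_n^k$ is at most $n^\gamma\ln^{c_0}n$ whenever*

$$k\ \ge\ \Big(n^\delta+n^{1-\delta-\gamma}\big\lceil\sqrt{\nu/n^\gamma}\,\big\rceil\Big)\ln^{c_0}n .\tag{1}$$

The two terms in (1) have different origins. Think of a solution of high value as a graph of large degree on the cells that it uses. We show that this graph expands, so it contains long caterpillars with their leaves on about $n^\delta$ random lines. The second term pays for the expansion estimate, and it alone causes the restrictions on $\delta$ in Theorem 1. A counting argument then shows that the caterpillars can exist only if conditioning on the random lines raises many marginals. This cannot happen often. The first term pays for the conditioning.

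*Proof (of Theorem 2).* The marginals are doubly stochastic, so the linear part of the objective contributes at most the optimum. We drop it and scale $w\neq0$ so that $\max_\pi\langle x,wx\rangle=n/1024$. Throughout, $n$ is large.

**A Normal Form.** We first distribute the optimal value among the lines.

**Lemma 1.** *There are positive integers $n_\ell$, one for each line, with sum $N\in[2n,3n]$ and the following property. If $c_u$ is the sum of $n_\ell$ over the two lines through $u$, then*
$$\langle f,wg\rangle\le\langle c,f\rangle+\langle c,g\rangle\tag{2}$$
*for all doubly substochastic matrices $f,g$.*

*Proof.* Call a nonempty set $S$ of cells *thin* if it has at most two cells on each line. Minimize $\sum_\ell p_\ell$ over $p\ge0$ subject to $\sum_\ell p_\ell|S\cap\ell|\ge\langle 1_S,w1_S\rangle$ for all thin $S$. The dual program maximizes $\sum_S\lambda_S\langle1_S,w1_S\rangle$ over $\lambda\ge0$ subject to $\sum_S\lambda_S|S\cap\ell|\le1$ for all $\ell$.

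Given a dual solution, pick each $S$ independently with probability $\lambda_S/8$, and mark each cell of a picked set with probability $1/2$. Keep a marked cell of $S$ if its two lines meet no other picked set and no other marked cell of $S$. The kept cells form a partial assignment. Two cells of $S$ that share no line are both kept with probability at least $(\lambda_S/8)\cdot\frac12\cdot2^{-6}=\lambda_S/1024$. Hence both programs have value at most $n$.

Put $n_\ell=\lfloor p_\ell\rfloor+1$ for an optimal $p$. A union of two partial assignments is thin or empty, so (2) holds for partial assignments. It extends to their convex hull. ∎

Give each line $\ell$ exactly $n_\ell$ *slots*. An *atom* $U$ consists of a slot and a cell $u$ on the line of that slot. There are $nN$ atoms, and $c_u$ of them lie over the cell $u$. Put $x_U=x_u$. Every permutation then selects one atom in each of the $N$ slots. Define

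$$W_{UV}=\frac{\min\{w_{uv},c_u,c_v\}}{c_uc_v}\in[0,1],\qquad a_U=1+\frac1{nc_u}\sum_vw_{uv},$$

and let $d_U=(Wx)_U$ and $m_U=x_Ud_U$.

For a vector $f$ on the atoms, write $|f|=\sum_Uf_U$ and $\|f\|^2=\sum_Uf_U^2$. Call $f\ge0$ *admissible* if some doubly stochastic matrix $X$ satisfies $f_U\le X_u$ for all $U$. In that case $|f|\le N$.

**Lemma 2.**

(i) *$\langle f,Wg\rangle\le|f|+|g|$ for admissible $f,g$.*

(ii) *$\langle x,wx\rangle\preccurlyeq\sum_Um_U+2N$.*

(iii) *Every permutation satisfies $\sum_Ua_Ux_U\le3N$ and $d_U\le\nu a_U$.*

*Proof.* For (i), average $f$ and $g$ over the atoms of each cell and apply (2).

For (ii), apply (2) to the cell $u$ and to those cells $v$ of a permutation for which $w_{uv}>c_v$. This gives $\sum_vx_v(w_{uv}-c_v)_+\le c_u$. By Rules 1 and 3, $\sum_{u,v}x_ux_v(w_{uv}-c_v)_+\preccurlyeq N$. The truncation in $W$ loses at most twice this sum.

The first part of (iii) is (2) for $f=x$ and $g\equiv1/n$. Moreover, $d_U=\sum_vx_v\min\{w_{uv},c_u,c_v\}/c_u\le n$. In the Koopmans–Beckmann case we split this sum as in [20]. For $u=(i,j)$, call row $k$ heavy if $F_{ik}>\sum_{k'}F_{ik'}/\sqrt n$ or $F_{ki}>\sum_{k'}F_{k'i}/\sqrt n$. The heavy rows contribute at most $2\sqrt n$ to $d_U$. The other rows contribute at most $\sum_vw_{uv}/(c_u\sqrt n)$. Thus $d_U\le2\sqrt n\,a_U$. ∎

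It remains to show that $\tilde{\mathbb E}\sum_Um_U\le n^{1+\gamma}\ln^{O(1)}n$. We use the parameters

$$\alpha=n^\gamma,\quad r=\lceil n^\delta\rceil,\quad\theta=\frac rN,\quad\sigma=\Big\lceil\frac1{\theta\alpha}\Big\rceil,\quad h=\big\lceil\sqrt{\nu/\alpha}\,\big\rceil,\quad b=\lceil\ln n\rceil,\quad\tau=6b .$$

The assumption $\gamma>\gamma(\delta)$ says precisely that there is a constant $\kappa$ with
$$\frac1{1-\delta}<\kappa<\frac\gamma{1-\delta-\gamma}.$$
Fix an integer $L$ so large that $q=\lfloor\kappa L\rfloor-1$ satisfies $q(1-\delta)\ge L+5$. Then

$$\sigma\le\sigma^\kappa\le\alpha\qquad\text{and}\qquad N^3n^{L+1}\theta^q\le1 .\tag{3}$$

All relations $\preccurlyeq$ from here to the end of Lemma 5 hold at order $O(r+\sigma h)$.

**A Polynomial Random Walk.** Fix a vector $z$ that is a sum of at most $J$ admissible vectors and has all entries at least $1/n$. We choose $z$ and $J$ at the end of the proof. Put
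$$T_U=\alpha\big(a_U+(Wz)_U\big)\ge\alpha,\qquad\Lambda=5\alpha NJ .$$
By Lemma 2 and Rule 3, $\sum_Ux_UT_U\preccurlyeq\Lambda$.

A random walk would divide by $d_U$, so we need a polynomial substitute for $1/d_U$. The Fejér kernel defines a polynomial $\psi$ of degree $h-1$ by
$$\psi(h^2\sin^2\omega)=\Big(\frac{\sin h\omega}{h\sin\omega}\Big)^2=1-\frac2{h^2}\sum_{i,j=1}^h\sin^2\big((i-j)\omega\big).$$
For $\xi\in[0,h^2]$ we have $0\le\psi(\xi)\le1$ and $\xi\psi(\xi)\le1$. The inequality $|\sin j\omega|\le|j\sin\omega|$ gives $1-\psi(\xi)\le\xi/3$. Hence the polynomial $\varphi(\xi)=(1-\psi(\xi))/\xi$ also takes values in $[0,1]$ on this interval.

Since $0\le d_U/T_U\le h^2$, Rule 4 applies to $\psi_U=\psi(d_U/T_U)$ and $\varphi_U=\varphi(d_U/T_U)/T_U$. It gives
$$0\preccurlyeq\varphi_U\preccurlyeq1/T_U,\qquad0\preccurlyeq\psi_U\preccurlyeq1,\qquad\sum_Um_U\psi_U\preccurlyeq\Lambda .\tag{4}$$
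Define $K(U,V)=\varphi_UW_{UV}x_V$. Then
$$0\preccurlyeq K(U,V)\preccurlyeq W_{UV}/T_U\le1/\alpha,\qquad\sum_VK(U,V)=1-\psi_U .\tag{5}$$

The next lemma says that sets of up to $\sigma$ atoms expand by a factor of about $\alpha$.

**Lemma 3.** *Let $H(V)\succcurlyeq0$ at order $O(h)$, and let $H(V)=x_VH(V)$, for all atoms $V$. Then*
$$\|HK\|^2\preccurlyeq\frac\tau{\alpha\sigma}|H|^2+\frac\tau\alpha\|H\|^2 .$$

*Proof.* Put $C(V,V')=\sum_UK(V,U)K(V',U)$. For fixed $V,V'$, consider $\sigma$ independent trials. Trial $i$ draws an atom $U_i=U$ with probability $K(V,U)$, and no atom with probability $\psi_V$. If it has drawn an atom, it tosses two coins with success probabilities $\alpha\varphi_{V'}$ and $W_{U_iV'}$. The trial succeeds if both coins do.

The probability of each result of this experiment is a sum of squares of order $O(\sigma h)$. Thus any inequality between numerical random variables yields the relation $\preccurlyeq$ between their expectations.

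Each trial succeeds with probability $\alpha C(V,V')$. Let $X$ be the number of successes, and let $Q(V,V')$ be the expectation of $(X-\tau)_+$. Then $Q$ is symmetric, $Q\succcurlyeq0$, and
$$\sigma\alpha\,C(V,V')\preccurlyeq\tau+Q(V,V').\tag{6}$$
We claim that
$$\sum_{V'}x_{V'}Q(V,V')\preccurlyeq\tau\sigma .\tag{7}$$

Fix a sequence of draws whose probability is not identically zero. The set $S$ of drawn atoms then has an admissible indicator vector. Ignoring the first coins only increases $X$, and turns it into a sum of independent Bernoulli variables with mean $\mu_{V'}=\sum_iW_{U_iV'}$. Let the number $\varepsilon_{V'}$ be the resulting expectation of $(X-\tau)_+$.

If $\mu_{V'}\le2b$, then $\varepsilon_{V'}\le\mathbb Ee^{X-\tau}\le e^{4b-\tau}\le1/N$. Otherwise $\varepsilon_{V'}\le\mu_{V'}\le2(\mu_{V'}-b)$. Suppose that no atom was drawn more than $b$ times, so that $\mu\le bW1_S$. For any permutation, let $g$ be the restriction of $x$ to the atoms with $\mu_{V'}>2b$. Lemma 2(i) gives
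$$\sum_{V'}x_{V'}\varepsilon_{V'}\le1+2b\big(\langle1_S,Wg\rangle-|g|\big)\le1+2b\sigma .$$
For arbitrary draws, the sum is at most $N\sigma$. By Rule 3, both bounds hold with $\preccurlyeq$. The probability that some atom is drawn more than $b$ times is
$$\preccurlyeq\binom\sigma{b+1}\sum_UK(V,U)^{b+1}\preccurlyeq\binom\sigma{b+1}\alpha^{-b}\le\frac\sigma{b!}\le\frac1N .$$
So the left side of (7) is $\preccurlyeq1+2b\sigma+\sigma\le\tau\sigma$, as claimed.

Finally, $x_Vx_{V'}Q(V,V')(H(V)-H(V'))^2\succcurlyeq0$. Together with (7) and the symmetry of $Q$, this gives
$$\sum_{V,V'}H(V)H(V')Q(V,V')\preccurlyeq\tau\sigma\|H\|^2 .$$
Now multiply (6) by $H(V)H(V')$ and sum. ∎

**Caterpillars.** Let $\mathcal T$ be the tree that consists of a path with $L$ vertices, the *spine*, and $\lfloor\kappa j\rfloor-\lfloor\kappa(j-1)\rfloor\ge1$ leaves at the $j$-th spine vertex. Number the leaves $0,\dots,q$ along the spine. Any $l$ consecutive spine vertices carry at most $\kappa l+1$ leaves.

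Let $\mathcal T'$ consist of a segment of the spine and some of its leaves, and let it be rooted at a leaf at one end of the segment. Direct its edges away from the root. Let $p_{UV}\in[0,1]$ be numbers with $K(U,V)\preccurlyeq p_{UV}/\alpha$. For each edge $e$ we define random multipliers $\eta_e(U,V)$, with all random choices independent.

- Let $\eta_e(U,V)$ be $1/p_{UV}$ with probability $p_{UV}$, and $0$ otherwise.
- If $e$ ends in a leaf, also draw a uniformly random set $R_e$ of $r$ slots. Multiply $\eta_e(U,V)$ by $1/\theta$ if the slot of $V$ is in $R_e$, and by $0$ if it is not.

The multipliers have mean $1$ whenever $p_{UV}>0$. With $t$ running over the maps from the vertices of $\mathcal T'$ to the atoms, put
$$Z_U=x_U\sum_{t:\,t(\text{root})=U}\ \prod_eK(t(e))\,\eta_e(t(e)).$$

**Lemma 4.** *We have $\mathbb EZ_U^2\preccurlyeq A$, where $A=(4\tau)^{L+q}$.*

*Proof.* Start with the vector $H$ whose only nonzero entry is $H(U)=x_U$. Process the edges in their order along the spine, treating the leaves at each spine vertex before moving on.

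An edge into a spine vertex replaces $H$ by $H'(V')=\sum_VH(V)K(V,V')\eta_e(V,V')$. The variances of the multipliers contribute at most $\sum H(V)^2K(V,V')^2/p_{VV'}\preccurlyeq\|H\|^2/\alpha$. With Lemma 3 we obtain
$$\mathbb E|H'|^2\preccurlyeq|H|^2+\frac{\|H\|^2}\alpha,\qquad\mathbb E\|H'\|^2\preccurlyeq\frac\tau{\alpha\sigma}|H|^2+\frac{\tau+1}\alpha\|H\|^2 .$$

An edge into a leaf multiplies $H(V)$ by $Y(V)=\sum_{V'}K(V,V')\eta_e(V,V')$. Two given distinct slots lie in $R_e$ with probability at most $\theta^2$, and distinct atoms of one slot exclude each other. Since $1/\theta\le\alpha\sigma$, it follows that $\mathbb EY(V)^2\preccurlyeq1+\sigma$, and that $\mathbb EY(V)Y(V')\preccurlyeq1+\alpha\sigma C(V,V')$ for $V\ne V'$. By Lemma 3,
$$\mathbb E|H'|^2\preccurlyeq(\tau+1)\big(|H|^2+\sigma\|H\|^2\big),\qquad\mathbb E\|H'\|^2\preccurlyeq2\sigma\|H\|^2 .$$

Put $\vartheta_0=1$. Let $\vartheta_j=\max\{\vartheta_{j-1},1/\sigma\}/\alpha$ if the $j$-th edge enters a spine vertex, and $\vartheta_j=\sigma\vartheta_{j-1}$ otherwise. For $j\ge1$ we have $\vartheta_j=\sigma^{i-1}\alpha^{-l}$, where $i$ is at most the number of leaves, root included, on some $l$ consecutive spine vertices. Hence $\vartheta_j\le1$ by (3). Induction now shows that after $j$ edges
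$$\mathbb E|H|^2\preccurlyeq(4\tau)^j,\qquad\mathbb E\|H\|^2\preccurlyeq(4\tau)^j\vartheta_j .$$
At the end, $|H|=Z_U$. ∎

**Conditioning Raises Marginals.** Draw independent uniform sets $R_1,\dots,R_q$ of $r$ slots. Let $\chi_{i,U}$ indicate that the marginal of $x_U$ exceeds $z_U$ after conditioning on the outcome on the lines of $R_1,\dots,R_{i-1}$. For fixed sets, $\chi_{i,U}$ is a 0/1 function of that outcome. Put $\lambda=(q+1)A/2$.

**Lemma 5.** *Suppose that the order of $\tilde{\mathbb E}$ is at least a sufficiently large constant times $r+\sigma h$. Then*
$$\tilde{\mathbb E}\sum_Um_U\ \le\ 2(L+2q)\Lambda+2\lambda+2\lambda\,\mathbb E\tilde{\mathbb E}\sum_{i=1}^q\sum_Um_U\chi_{i,U}.$$

*Proof.* For a map $t$ from the vertices of $\mathcal T$ to the atoms, put
$$\omega(t)=\prod_vx_{t(v)}\,\varphi_{t(v)}^{\deg(v)-1}\prod_eW_{t(e)} ,$$
and use the same formula for subtrees with at least one edge.

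Attaching a new leaf at a vertex $v$ and summing over its image multiplies $\omega(t)$ by $1-\psi_{t(v)}$. Stripping leaves until only one edge at $v$ remains therefore shows that $\sum_{t:t(v)=U}\omega(t)\preccurlyeq m_U$. By (4),
$$\sum_t\omega(t)\psi_{t(v)}\preccurlyeq\Lambda\qquad\text{for every vertex }v.\tag{8}$$
Building $\mathcal T$ from a single edge, we get
$$\sum_Um_U\preccurlyeq\sum_t\omega(t)+(L+q-1)\Lambda .\tag{9}$$
Moreover, if the edges are directed away from leaf $i$, then
$$\omega(t)=\omega(t)\psi_{t(i)}+m_{t(i)}\prod_eK(t(e)).\tag{10}$$

Root $\mathcal T$ at leaf $0$. Take the multipliers for $p_{UV}=\alpha W_{UV}/T_U$, as permitted by (5), and use $R_i$ on the edge into leaf $i$. Let $\eta(t)=\prod_e\eta_e(t(e))$. Then $\tilde{\mathbb E}\sum_t\omega(t)\le I_0+I_1+\dots+I_q$, where
$$I_0=\mathbb E\tilde{\mathbb E}\sum_t\omega(t)\eta(t)\prod_{i=1}^q(1-\chi_{i,t(i)}),\qquad I_i=\mathbb E\tilde{\mathbb E}\sum_t\omega(t)\eta(t)\chi_{i,t(i)}\quad(i\ge1).$$
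To estimate these terms, we use that every 0/1 function $\chi$ satisfies
$$\chi Z\preccurlyeq\lambda\chi+Z^2/(4\lambda).\tag{11}$$

First let $i\ge1$. Since $\chi_{i,U}$ involves only $R_1,\dots,R_{i-1}$, all other randomness averages out. What remains of $\eta(t)$ are the multipliers of the leaves $1,\dots,i-1$ for $p\equiv1$. Apply (10) and (8) at leaf $i$, and use (5) to sum out leaf $0$ and the part of $\mathcal T$ after leaf $i$. This gives
$$I_i\le\Lambda+\mathbb E\tilde{\mathbb E}\sum_Um_U\chi_{i,U}Z_U ,$$
where $Z_U$ belongs to the remaining caterpillar, rooted at leaf $i$. By (11) and Lemma 4,
$$I_i\le\Lambda+\lambda\,\mathbb E\tilde{\mathbb E}\sum_Um_U\chi_{i,U}+\frac A{4\lambda}\tilde{\mathbb E}\sum_Um_U .\tag{12}$$

For $I_0$, let $\chi$ indicate that some $t$ has $\eta(t)\ne0$ and $x_{t(i)}(1-\chi_{i,t(i)})=1$ for all $i\ge1$. For fixed random choices, $\chi$ depends only on the outcome on the lines of $R_1,\dots,R_q$. Take a union bound over $t$, and then conditional expectations for $i=q,\dots,1$. This yields
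$$\mathbb E\tilde{\mathbb E}\chi\le\sum_t\prod_ep_{t(e)}\prod_{i=1}^q\big(\theta z_{t(i)}\big).$$
We have $\sum_Vp_{UV}z_V\le1$, and hence $\sum_Vp_{UV}\le n$. There are $nN$ choices for $t(0)$. So the right side is at most $nN\cdot n^L\theta^q\le N^{-2}$, by (3).

Every term of $I_0$ vanishes where $\chi=0$. Thus (10) and (8) give $I_0\le\Lambda+\mathbb E\tilde{\mathbb E}\sum_Um_U\chi Z_U$, where $Z_U$ now belongs to the whole of $\mathcal T$. From (11), Lemma 4, and $\sum_Um_U\preccurlyeq N^2$ we obtain
$$I_0\le\Lambda+\lambda+\frac A{4\lambda}\tilde{\mathbb E}\sum_Um_U .\tag{13}$$
Since $(q+1)A/(4\lambda)=1/2$, the lemma follows from (9), (12), and (13). ∎

Now let $M=\lceil4\lambda q(1+\log_2n)\rceil$ and $J=1+Mq$. Both are polylogarithmic in $n$. Start with $z\equiv1/n$ and perform $M$ rounds. In each round, draw fresh sets $R_1,\dots,R_q$ and condition successively on their outcomes. At the end of the round, add to $z$ the $q$ marginal vectors that define its indicators $\chi_{i,U}$. By (1), enough order is left to apply Lemma 5 to the conditional pseudo-expectation at the start of every round.

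If $\chi_{i,U}=1$ in some round, then $z_U<1$ at the start of that round, and $z_U$ more than doubles at its end. This happens in at most $1+\log_2n$ rounds. For each $U$, the sum of all $\chi_{i,U}$ over all rounds is therefore $\preccurlyeq q(1+\log_2n)$, by Rule 2. Averaging Lemma 5 over the rounds and their histories gives
$$\tilde{\mathbb E}\sum_Um_U\le2(L+2q)\Lambda+2\lambda+\tfrac12\tilde{\mathbb E}\sum_Um_U .$$
Since $\Lambda=5\alpha NJ\le n^{1+\gamma}\ln^{O(1)}n$, Theorem 2 is proved. ∎

## 4. The Lower Bound

The auxiliary notation of Section 3 is no longer in force.

**Theorem 3.** *Let $0<\delta<1$ and $0<\gamma<\gamma(\delta)$, and let $n$ be sufficiently large. Every relaxation of size at most $\exp(n^\delta)$ overestimates the optimum by a factor greater than $n^\gamma$ on some Koopmans–Beckmann instance with symmetric 0/1 matrices and no linear term.*

The theorem also applies to the symmetric quadratic assignment polytope of [14]. That polytope is a linear image of $\mathcal{QAP}_n$, so its relaxations pull back to relaxations of $\mathcal{QAP}_n$ of the same size.

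On $\{0,1\}^m$ with independent coordinates of mean $p$, let
$$\chi_S(H)=\prod_{e\in S}\frac{H_e-p}{\sqrt{p(1-p)}}$$
be the usual orthonormal basis. We write $f^{\le t}$ for the part of $f$ with $|S|\le t$. The noise operator $T_\rho$ multiplies $\chi_S$ by $\rho^{|S|}$. Equivalently, it averages over resampling each coordinate with probability $1-\rho$. For a matrix-valued function, $\|\cdot\|_r$ is the $L_r$-norm of its Frobenius norm.

We use two published results.

1. Take finitely many points of a relaxation of size $s$ and finitely many inequalities valid for it, and suppose that all slacks are at most $b$. Then the slacks can be written as $\operatorname{tr}(P_iB_j)$, with positive semidefinite matrices of order $s+1$ for the points $i$ and the inequalities $j$ ([13]; see also [25, Theorem 2.4]). The factors can be rescaled so that $P_i\preceq I$ and $B_j\preceq(s+1)bI$ ([9]; [12, Corollary 6.8]).
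2. There is an absolute constant $c_6$ such that $\|f^{\le t}\|_6\le c_6^t\|f\|_6$ on every product probability space ([8]; [22, Theorem 10.39]). This extends to matrix-valued $f$: apply it to the inner product of $f$ with a Gaussian matrix, and average the sixth powers.

*Proof (of Theorem 3).* Choose $\beta\in(\gamma,\gamma(\delta))$. Then $\delta(1-\beta)<1-2\beta$, so there is a $\delta'>\delta$ with
$$\delta'(1-\beta)<1-2\beta .\tag{14}$$
In particular $\beta<1/2$ and $\delta'<1$. Put
$$t=\lceil n^{\delta'}\rceil,\qquad q=n^{\beta-1},\qquad p=n^{-\beta},\qquad m=\tbinom n2 .$$
Let $G$ and $H$ be independent random graphs on $\{1,\dots,n\}$ with edge probabilities $q$ and $p$. Up to a factor $2$, their adjacency matrices define the objective
$$\operatorname{val}_\pi(H)=\sum_{e\in G}H_{\pi(e)} .$$

We identify graphs with their edge sets and write $v(S)$ for the number of vertices covered by $S$. Call $S$ *sparse* if $\beta|Y|\le v(Y)$ for all $Y\subseteq S$. Call $G$ *good* if $n^{1+\beta}/4\le|G|\le n^{1+\beta}$ and all its subgraphs with at most $2t$ edges are sparse.

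The first condition holds with probability $1-o(1)$. By a union bound, the second fails with probability at most
$$\sum_{v=1}^{4t}\Big(\frac{3n}v(vq)^{1/\beta}\Big)^v .$$
The base increases with $v$, and (14) shows that it tends to zero for $v=4t$. Thus $G$ is good with probability $1-o(1)$.

**Low-Degree Estimates.** Write $\bar G_S=\prod_{e\in S}(G_e-q)$, and define
$$\ell_\pi=\sum_S\big(4p(1-p)\big)^{-|S|/2}\,\bar G_{\pi^{-1}(S)}\,\chi_S .$$
This is the density, relative to the distribution of $H$, of the random graph that contains each edge $e$ independently with probability $p+(G_{\pi^{-1}(e)}-q)/2$. In particular, $\ell_\pi\ge0$. Below, $\mathbb E_\pi$ denotes the average over all permutations.

**Lemma 6.** *For every function $u$ from the permutations to $[-1,1]$ that does not depend on $G$,*
$$\mathbb E_G\Big[1_{G\text{ good}}\,\big\|\mathbb E_\pi u(\pi)\ell_\pi^{\le2t}\big\|_2^2\Big]\le\exp(O(t)).$$

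*Proof.* Let $G$ be good and $|S|\le2t$. Expand $\bar G_S$ into monomials in the $G_e$. The non-sparse monomials vanish, so we drop them. Expanding the remaining ones in the $G_e-q$ gives
$$\bar G_S=\sum_{T\subseteq S}c_{S,T}\bar G_T,\qquad c_{S,T}=q^{|S\setminus T|}\sum_{\substack{T\subseteq T'\subseteq S\\T'\text{ sparse}}}(-1)^{|S\setminus T'|}.$$
The coefficients are invariant under vertex permutations, and $|c_{S,T}|\le(2q)^{|S\setminus T|}$. We claim that $c_{S,T}\neq0$ implies
$$T\text{ is sparse}\qquad\text{and}\qquad\beta|S\setminus T|\ge v(S)-v(T).\tag{15}$$

The first assertion is clear. For the second, call a minimal non-sparse set a *circuit*. If some edge of $S\setminus T$ lies in no circuit of $S$, then toggling this edge in $T'$ shows that $c_{S,T}=0$. Hence $S\setminus T$ is covered by circuits $Y_1,Y_2,\dots$ of $S$. Let $D_i$ be the set of vertices covered by $Y_i$, but neither by $T$ nor by an earlier circuit. By minimality, at least $|D_i|/\beta$ edges of $Y_i$ meet $D_i$. These edges belong neither to $T$ nor to an earlier circuit. Summing over $i$ proves (15).

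Let $n_T$ be the number of copies of $T$ in the complete graph. The functions $\bar G_T$ are orthogonal, so
$$\mathbb E_G\big(\mathbb E_\pi u(\pi)\bar G_{\pi^{-1}(T)}\big)^2\le q^{|T|}/n_T .$$
By the Cauchy–Schwarz inequality, the expectation in the lemma is at most
$$64^t\sum_T\frac{(q/p)^{|T|}}{n_T}\sum_S(q^2/p)^{|S\setminus T|},\tag{16}$$
where $T\subseteq S$ satisfy $|S|\le2t$ and (15).

From (14) and $\beta<1/2$ we get $\delta'<2-4\beta$, and therefore $q^2/p\le n^{-\beta}/t$. If $S$ has $i$ more vertices and $j$ more edges than $T$, its term is thus at most $n^{-i}t^{-j}$. The inner sum in (16) is at most
$$\sum_i\binom nin^{-i}\sum_j\binom{8t^2}jt^{-j}\le\exp(1+8t).$$

It remains to bound the sum of $(q/p)^{|T|}$ over the isomorphism classes of sparse graphs with at most $2t$ edges and no isolated vertices. A connected such graph with $j$ edges has $v$ vertices, where $\beta j\le v\le j+1$. It consists of one of at most $4^v$ unlabelled trees and $i=j-v+1\le(1-\beta)j+1$ further edges. These can be chosen in at most
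$$\binom{v^2}i\le v^i(1+1/v)^{v^2}\le3^vv^i$$
ways. So there are at most $(ct^{1-\beta})^j$ connected classes with $j$ edges, for an absolute constant $c$.

By (14), $t^{1-\beta}q/p\to0$. The sum over the connected classes is therefore $o(1)$. Decomposing graphs into their components bounds the sum over all classes by $1+o(1)$. ∎

**Factoring a Noisy Matrix Function.** The next lemma provides a square root whose high-degree part is very small.

**Lemma 7.** *Let $B$ be a function on $\{0,1\}^m$ with positive semidefinite values. Let $1<a\le2$, $\lambda\ge1$, and $0<\rho\le1$ satisfy $\rho(\lambda^a-1)\le a-1$. Then there is a positive semidefinite block matrix $M=(M_{S,S'})$ with*
$$T_\rho B=\sum_{S,S'}\lambda^{-(|S|+|S'|)/2}\chi_S\chi_{S'}M_{S,S'}\qquad\text{and}\qquad\operatorname{tr}M^a\le\mathbb E\operatorname{tr}B^a .$$

*Proof.* It suffices to treat $m=1$. For larger $m$, induction gives a matrix $M(H_m)$ for each value of the last coordinate, and we apply the case $m=1$ to this matrix function.

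Let $m=1$ and $B_0=\mathbb EB$. Put $C=T_\rho B=(1-\rho)B_0+\rho B$, and write $C^{1/2}=\Phi_0+\chi_{\{1\}}\Phi_1$. With $Z=\Phi_1^2$ we have $\Phi_0^2+Z=B_0$, so $0\preceq Z\preceq B_0$. Let $M=\Psi\Psi^T$, where $\Psi$ has the two row blocks $\Phi_0$ and $\sqrt\lambda\,\Phi_1$. Its nonzero eigenvalues are those of $\Psi^T\Psi=B_0+(\lambda-1)Z$. The function $\xi^{a-1}$ is operator monotone, and hence
$$\operatorname{tr}M^a-\operatorname{tr}B_0^a=\int_0^{\lambda-1}a\operatorname{tr}\big(Z(B_0+\xi Z)^{a-1}\big)\,d\xi\le(\lambda^a-1)\operatorname{tr}(ZB_0^{a-1}).\tag{17}$$

For $c\ge0$ we have
$$c^a-1-a(c-1)\ge(a-1)(c\ln c-c+1)\ge(a-1)(\sqrt c-1)^2 .$$
By homogeneity, all $b,c\ge0$ satisfy
$$(a-1)\,b^{a-1}(\sqrt c-\sqrt b)^2\le c^a-b^a-ab^{a-1}(c-b).$$
Apply this to all pairs of eigenvalues $b$ of $B_0$ and $c$ of $C$, and sum with the squared inner products of the unit eigenvectors as weights. After taking expectations, the linear term vanishes, and we obtain
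$$(a-1)\,\mathbb E\operatorname{tr}\big(B_0^{a-1}(C^{1/2}-B_0^{1/2})^2\big)\le\mathbb E\operatorname{tr}C^a-\operatorname{tr}B_0^a\le\rho\big(\mathbb E\operatorname{tr}B^a-\operatorname{tr}B_0^a\big).$$
The last step uses the convexity of $X\mapsto\operatorname{tr}X^a$. Since $\mathbb E(C^{1/2}-B_0^{1/2})^2=Z+(\Phi_0-B_0^{1/2})^2\succeq Z$, the claim follows from (17). ∎

**Separation.** Suppose that a relaxation of size $s\le\exp(n^\delta)$ is within the factor $n^\gamma$ on all instances $(G,H)$.

For a good $G$, call $H$ *good* if $\max_\pi\operatorname{val}_\pi(H)\le2n\ln n$. Each $\operatorname{val}_\pi(H)$ is binomial with mean at most $n$, so $\mathbb E\exp(\operatorname{val}_\pi)\le\exp(2n)$. A union bound over $\pi$ shows that $H$ fails to be good with probability at most $\exp(-n)$.

For every good pair, the objective is at most $b=2n^{1+\gamma}\ln n$ on the relaxation. The first published result gives
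$$b-\operatorname{val}_\pi(H)=\operatorname{tr}(P_\pi B_{G,H})$$
for all good pairs. Here $P_\pi$ does not depend on $G$ and has entries in $[-1,1]$. Moreover $\operatorname{tr}B_{G,H}\le\Gamma^2$, where $\Gamma=(s+1)\sqrt b=\exp(o(t))$.

Applying Lemma 6 to each entry of $P_\pi$, we find a good $G$ for which
$$X=\mathbb E_\pi P_\pi\ell_\pi^{\le2t}\qquad\text{satisfies}\qquad\|X\|_2\le\exp(O(t)).\tag{18}$$
Fix this $G$. Put $B(H)=B_{G,H}$ for good $H$, and $B(H)=0$ otherwise.

Let $\rho=1/(2\ln^3n)$. The operator $T_\rho$ is self-adjoint, so
$$\mathbb E_H\operatorname{tr}(X\,T_\rho B)=\mathbb E_\pi\mathbb E_H\big[(T_\rho\ell_\pi^{\le2t})\,(b-\operatorname{val}_\pi)\,1_{H\text{ good}}\big].$$
Without the indicator, the right side would equal $b-|G|\big(p+\rho(1-q)/2\big)$. This tends to $-\infty$ because $\beta>\gamma$. The indicator changes the value by at most $n^{O(t)}\exp(-n/2)=o(1)$, by Cauchy–Schwarz and the crude bound $\|\ell_\pi^{\le2t}\|_2\le n^{O(t)}$. Hence
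$$\mathbb E_H\operatorname{tr}(X\,T_\rho B)\le-1 .\tag{19}$$

Now apply Lemma 7 with $a=1+1/\ln m$ and $\lambda=\ln n$. Factoring $M$ gives $T_\rho B=\Phi\Phi^T$, where $\Phi=\sum_S\chi_S\Phi_S$ and $\Phi_S\Phi_S^T=\lambda^{-|S|}M_{S,S}$. The blocks with $|S|=k$ form a principal submatrix of $M$ of order at most $(s+1)m^k$. By Hölder's inequality, its trace is at most
$$\big((s+1)m^k\big)^{a-1}(\operatorname{tr}M^a)^{1/a}\le(s+1)\,3^k\,\Gamma^2 .$$
Write $\Phi=\Phi'+\Phi''$ with $\Phi'=\Phi^{\le t}$. Then
$$\|\Phi''\|_2^2\le(s+1)\Gamma^2\sum_{k>t}(3/\ln n)^k=\exp(-\Omega(t\ln\ln n)).$$

The Frobenius norm of $\Phi$ is everywhere at most $\Gamma$. The second published result therefore gives $\|\Phi''\|_6\le(1+c_6^t)\Gamma=\exp(O(t))$. Since $\|\Phi''\|_4^4\le\|\Phi''\|_2\|\Phi''\|_6^3$, it follows that
$$\|T_\rho B-\Phi'\Phi'^T\|_2\le2\Gamma\|\Phi''\|_2+\|\Phi''\|_4^2=\exp(-\Omega(t\ln\ln n)).\tag{20}$$

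The function $\Phi'\Phi'^T$ has degree at most $2t$, so the truncation in $X$ has no effect on it:
$$\mathbb E_H\operatorname{tr}(X\Phi'\Phi'^T)=\mathbb E_\pi\mathbb E_H\big[\ell_\pi\operatorname{tr}(P_\pi\Phi'\Phi'^T)\big]\ge0 .$$
With (18) and (20), this gives $\mathbb E_H\operatorname{tr}(X\,T_\rho B)\ge-o(1)$, which contradicts (19). Theorem 3 is proved. ∎

*Proof (of Theorem 1).* The lower bounds are Theorem 3. For the upper bounds, take $\gamma$ slightly larger than $\gamma(\delta)$, so that $\gamma<1/2$ and $1-\gamma<1/(2-\delta)$. The exponent of the second term in (1) is then strictly less than
$$\frac3{2(2-\delta)}-\delta\quad\text{in general,}\qquad\frac3{2(2-\delta)}-\frac14-\delta\quad\text{in the Koopmans–Beckmann case.}$$
The first number is at most $\delta$ when $4\delta^2-8\delta+3\le0$, which holds on $[1/2,1]$. The second is at most $\delta$ when $8\delta^2-15\delta+4\le0$, which holds on $[1/3,1]$.

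Because the bounds are strict, we may apply Theorem 2 with the same $\gamma$ and a slightly smaller value of $\delta$. It gives gap $n^{\gamma+o(1)}$ at an order $k\le n^{\delta-\varepsilon}$, for some $\varepsilon>0$. For large $n$, the size of $\mathcal L_n^k$ is then below $\exp(n^\delta)$. ∎

## 5. The Box Inequalities

There are too many box inequalities for Theorem 3 to cover all of them directly. We show that they nevertheless do not change the exponent.

For disjoint sets $P_1,P_2$ of rows and disjoint sets $Q_1,Q_2$ of columns, put
$$f=1_{P_1}-1_{P_2},\qquad g=1_{Q_2}-1_{Q_1},\qquad Z=\sum_{i,j}f_ig_jx_{(i,j)} .$$
The *box inequalities* of [14] are the linearizations of
$$(Z-\beta)(Z-\beta+1)=\big(Z-\beta+\tfrac12\big)^2-\tfrac14\ \ge\ 0,\qquad\beta\in\mathbb Z.\tag{21}$$
Up to the symmetry $(Z,\beta)\mapsto(-Z,1-\beta)$, the *1-box inequalities* are those with $Z=\sum_{u\in P\times Q}x_u$. These are the cutting planes used in the reported experiments of [14].

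**Theorem 4.** *The conclusion of Theorem 3 remains true if all 1-box inequalities are added to the relaxation without being counted in its size. If $\delta\ge1/2$, the same holds for all box inequalities.*

*Proof.* Let $\mathbb E_0$ be the expectation for a uniformly random permutation. For a pseudo-expectation $\tilde{\mathbb E}$ of order $k$, put $\mathbb E'=\frac1{10}\tilde{\mathbb E}+\frac9{10}\mathbb E_0$. We claim that, for large $n$, the functional $\mathbb E'$ satisfies all box inequalities if $k\ge3\sqrt n$, and all 1-box inequalities if $k\ge2$.

Under $\mathbb E_0$, the variance of $Z$ is
$$\operatorname{Var}Z=\frac1{n-1}\sum_i(f_i-\bar f)^2\sum_j(g_j-\bar g)^2,$$
where the bars denote means. If it is at least $1/2$, then $\mathbb E'(Z-\beta+\frac12)^2\ge9/20$, and (21) holds. Assume therefore that $\operatorname{Var}Z<1/2$.

One of the two sums, say the first, is then smaller than $\sqrt{n/2}$. Every entry of $f$ that differs from a fixed integer nearest to $\bar f$ contributes at least $1/4$ to it. So there are fewer than $3\sqrt n$ such entries, and $Z$ depends only on the outcome on their rows. If $k\ge3\sqrt n$, Rule 2 gives (21).

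Now consider a 1-box inequality and $k\ge2$. Complementing $P$ or $Q$ replaces $Z$ by an integer minus $Z$. By symmetry we may therefore assume $|P|\le|Q|\le n/2$. Then $\operatorname{Var}Z\ge|P||Q|/(4n)$, so $|P||Q|<2n$.

If $\beta\le1$, the left side of (21) equals $Z(Z-1)+2(1-\beta)Z+\beta(\beta-1)$. This is a nonnegative combination of monomials of degree at most $2$, so (21) holds. If $\beta\ge2$, we use
$$\Pr\nolimits_0[Z=0]=\prod_{i=0}^{|P|-1}\Big(1-\frac{|Q|}{n-i}\Big)\ge\exp(-2|P||Q|/n)\ge e^{-4}.$$
The value of the left side of (21) under $\mathbb E'$ is then at least $\frac9{10}\cdot2e^{-4}-\frac1{40}>0$. This proves the claim.

Given a relaxation $\mathcal K$, apply Theorem 3 with slightly larger $\gamma$ and $\delta$ to $\mathcal K\cap\mathcal L_n^k$, where $k=2$ or $k=\lceil3\sqrt n\rceil$, respectively. We obtain an instance and a point of this intersection whose value exceeds $10n^\gamma$ times the optimum. Mix this point with the barycenter of $\mathcal{QAP}_n$ as above. The new point lies in $\mathcal K$, satisfies the required inequalities, and retains at least a tenth of the value. ∎

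In particular, the Adams–Johnson relaxation together with all 1-box inequalities has gap $n^{1/2-o(1)}$ on Koopmans–Beckmann instances. No further linear or semidefinite constraints of total size $\exp(n^{o(1)})$, fixed independently of the instance, lower this exponent.

## 6. Conclusion

Relaxations of the quadratic assignment polytope can be tightened step by step, and in a wide range the price is now known. Inverting Theorem 1, gap $n^\gamma$ costs size
$$\exp\big(n^{(1-2\gamma)/(1-\gamma)+o(1)}\big)$$
for $0<\gamma\le1/3$ in Lawler's form and for $0<\gamma\le2/5$ in the Koopmans–Beckmann form. These statements are asymptotic, and they concern worst-case maximization instances. They do not conflict with the success of box inequalities on small benchmark instances.

Three questions remain open. We have not determined the exponent for $0<\delta<1/2$ in Lawler's form, or for $0<\delta<1/3$ in the Koopmans–Beckmann form. The obstacle in our proof is the order required by Lemma 3. We also do not know whether linear relaxations attain the same exponent, since the proof of Theorem 2 relies on squares. Finally, for $\delta<1/2$ our argument covers only the 1-box inequalities, and it leaves open whether general box inequalities help in that range.
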